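\documentclass[12pt]{article}
\usepackage{mathrsfs,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\len}{\operatorname{length}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\quad}
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A length threshold for Yang's compact class of open sets and shape optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang considered open sets in which any two points $x,y$ are joined by a continuum whose distance from the boundary is at least $1/M$ times that of $\{x,y\}$. We show that the existence theorem for optimal shapes stated for this class fails for every $M>1$, in every dimension $k\geq2$. We then require the continuum to be a curve of length at most $L|x-y|$. In the plane, for $M\geq10$ and a small prescribed inner radius, optimal shapes exist for all data if and only if
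$$L<\sqrt{1-M^{-2}}+M^{-1}\arcsin M^{-1}.$$
In dimension three the critical size of $L-1$ is again of order $M^{-2}$ for large $M$.
\end{abstract}

\section{Introduction}

Existence of optimal shapes for Dirichlet problems is usually obtained from a condition that keeps the complement of the domain thick. Examples are the cone condition (see \cite{Ch}), capacity density conditions (see \cite{BZ}) and, in the plane, a bound on the number of holes (see \cite{Sv}); these are surveyed in \cite{BB}, \cite{HP} and \cite[Section 4]{BMV}. Without such a condition, finely perforated domains may have limits that are not domains (see \cite{CM}). Conditions on how points are connected inside the domain have also been used. Uniform domains, together with a measure on the boundary, appear in \cite{HRT}, and domains without necks appear in the isoperimetric problem (see \cite{LS}).

Yang \cite{Y} introduced an interior condition $(C_M)$, proved that it defines a compact class, and stated an existence theorem in that class. Further compact classes are studied in \cite{GY}; our comments concern only the text \cite{Y}. We show that the existence theorem is false, that a bound on the length of the connecting curves repairs it, and, in the plane for $M\geq10$, exactly how strong this bound must be.

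Let $k\geq2$, let $B^*\subset\R^k$ be a bounded domain, and let $A$ be a symmetric, uniformly elliptic matrix with entries in $C^1(\overline{B^*})$. Given $f\in H^{-1}(B^*)$ and an open set $\Omega\subset B^*$, let $u_\Omega\in H_0^1(\Omega)$ be the solution, extended by zero, of
\begin{equation}\label{state}
\int\langle A\nabla u_\Omega,\nabla\phi\rangle\,dx=\langle f,\phi\rangle\qquad\forall\phi\in H_0^1(\Omega).
\end{equation}
For $g\in L^2(B^*)$ and a class $\mathscr F$ of open subsets of $B^*$, the problem is
$$\inf_{\Omega\in\mathscr F}J(\Omega),\qquad J(\Omega)=\frac12\int_{B^*}|u_\Omega-g|^2dx.\eqno{(P)}$$

Put $d_\Omega(x)=\dist(x,\R^k\setminus\Omega)$, and let $M>1$, $L\geq1$. The set $\Omega$ has property $(C_M)$ if any $x,y\in\Omega$ lie in a connected compact set on which
\begin{equation}\label{clear}
d_\Omega\geq\frac1M\min\{d_\Omega(x),d_\Omega(y)\}.
\end{equation}
We say that $\Omega$ has property $(C_{M,L})$ if (\ref{clear}) holds on some curve from $x$ to $y$ of length at most $L|x-y|$. Yang's class $\mathscr C_{M,R}$ consists of the open sets $\Omega\subset B^*$ that have property $(C_M)$ and contain a ball of radius $R$, where $R>0$ is small. Using $(C_{M,L})$ instead gives a subclass $\mathscr C_{M,L,R}$. For $L=1$ its members are convex. The critical value of $L$ turns out to be
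$$\Lambda_M=\sqrt{1-\frac1{M^2}}+\frac1M\arcsin\frac1M=1+\frac1{2M^2}+O(M^{-4}).$$

\head{Theorem 3.1} Suppose that $\mathscr C_{M,L,R}$ is not empty, and that either

(i) $k=2$ and $L<\Lambda_M$, or

(ii) $L\leq1+c_kM^{-2\lfloor\log_2k\rfloor}$, where $c_k>0$ depends only on $k$.

\noindent Then $(P)$ has a solution in $\mathscr C_{M,L,R}$ for all $f$ and $g$.

\head{Theorem 4.1} Let $B^*$ contain an open cube of side $2a$, and let $f=1$.

(i) If $M\geq10$ and $R\leq a/(120M^2)$, there is $g\in H_0^1(B^*)$ such that $(P)$ has no solution in $\mathscr C_{M,L,R}$ for any $L\geq\Lambda_M$.

(ii) If $M>1$ and $R\leq a/2$, there is $g\in H_0^1(B^*)$ such that $(P)$ has no solution in $\mathscr C_{M,R}$.

\medskip

Theorem 4.1(ii) disproves \cite[Theorem 3.1]{Y}. The compactness theorem of \cite{Y} is not affected. For $k=2$, $M\geq10$ and small $R$, the two theorems say that existence for all data is equivalent to $L<\Lambda_M$, whatever $A$ and $B^*$ are. For $k=3$ and the same $M$ and $R$, they determine the critical size of $L-1$ up to a constant factor. We do not determine the planar threshold for $1<M<10$, nor its order for $k\geq4$.

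The planar existence result comes from a geometric theorem, which is sharp for every $M>1$.

\head{Theorem 2.1} If a bounded open set $\Omega\subset\R^2$ has property $(C_{M,L})$ with $L<\Lambda_M$, then $\R^2\setminus\Omega$ is connected. A disc with its center removed has property $(C_{M,\Lambda_M})$.

\medskip

The closest earlier result that we know is due to Gromov and Pansu (see \cite{Gr} and \cite[Proposition 3]{BSZ}). In a closed set that has a shortest noncontractible loop, the ratio of inner to Euclidean distance is somewhere at least $\pi/2$. This is the limit of $\Lambda_M$ as $M\to1$. Their argument by shortest loops does not apply directly when $M>1$, because a shortcut may come closer to the boundary than the loop. We compare mean widths at successive distances from the boundary instead.

The examples use the classical fact that deleting finitely many points of the plane can change a Hausdorff limit without changing the states (see \cite[Chapter 3]{HP}). The difficulty is to delete very many points at no greater cost in length than deleting one. This is done by random rounding in Lemma 4.1.

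\section{Compactness and geometry of $\mathscr C_{M,L,R}$}

Throughout, $m=1/M$. The derivative of $\sqrt{1-m^2}+m\arcsin m$ is $\arcsin m\geq m$, so
\begin{equation}\label{lam}
\Lambda_M\geq1+m^2/2.
\end{equation}
As in \cite{Y}, we write $\Omega=\mbox{Hlim}\,\Omega_n$ when the sets $\overline{B^*}\setminus\Omega_n$ converge to $\overline{B^*}\setminus\Omega$ in the Hausdorff distance. This is equivalent to uniform convergence of $d_{\Omega_n}$ to $d_\Omega$, and every sequence of open subsets of $B^*$ has a convergent subsequence (see \cite[Chapter 2]{HP}). We also quote the mountain climbing theorem (see \cite{Ho}, \cite{Wh}).

\head{Lemma 2.1} Let $h_1,h_2:[0,1]\to[0,1]$ be continuous, piecewise linear and constant on no interval, with $h_i(0)=0$, $h_i(1)=1$. Then there are continuous $s_1,s_2:[0,1]\to[0,1]$ with $s_i(0)=0$, $s_i(1)=1$ and $h_1\circ s_1=h_2\circ s_2$.

\head{Lemma 2.2} The class $\mathscr C_{M,L,R}$ is compact.

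\head{Proof} Let $\Omega=\mbox{Hlim}\,\Omega_n$ with $\Omega_n\in\mathscr C_{M,L,R}$. Then $\max d_\Omega\geq R$. Two points $x,y\in\Omega$ belong to $\Omega_n$ for large $n$. Parametrize the curves that join them in $\Omega_n$ on $[0,1]$ with constant speed. A subsequence converges uniformly to a curve of length at most $L|x-y|$, and (\ref{clear}) passes to the limit. \done

\head{Lemma 2.3} Let $x,y,p\in\R^2$ with $|x-p|,|y-p|\geq r$. Then there is a curve from $x$ to $y$ of length at most $\Lambda_M|x-y|$ that avoids $B(p,mr)$. It lies in $[x,y]\cup\overline{B(p,r)}$, and in the rectangle with midline $[x,y]$ and width $2mr$.

\head{Proof} Take $p=0$, $r=1$ and $\beta=\arcsin m$. We may assume that $[x,y]$ meets $B(0,m)$. After a rotation it contains the chord with endpoints $(\pm\cos\omega,\sin\omega)$, where $0\leq\omega<\beta$. Replace this chord by the upper tangents from its endpoints to $\partial B(0,m)$ and the arc between them. The new piece lies above the chord, in the closed unit disc, at height at most $m$. Its length is
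$$2\cos\beta+2m(\beta-\omega)=2(\Lambda_M-m\omega).$$
We need $\Lambda_M-m\omega\leq\Lambda_M\cos\omega$. This is an equality at $\omega=0$, and at $\omega=\beta$ it reads $\cos\beta\leq\Lambda_M\cos\beta$. It holds in between by concavity. \done

\head{Theorem 2.1} If a bounded open set $\Omega\subset\R^2$ has property $(C_{M,L})$ with $L<\Lambda_M$, then $\R^2\setminus\Omega$ is connected. A disc with its center removed has property $(C_{M,\Lambda_M})$.

\head{Proof} In the punctured unit disc, let $r=\min\{d_\Omega(x),d_\Omega(y)\}$. Then $r\leq|x|,|y|\leq1-r$, and the curve of Lemma 2.3 lies in $\{mr\leq|z|\leq1-r\}$. This proves the second assertion.

For the first, write $d=d_\Omega$ and $\beta=\arcsin m$. The hypothesis $L<\Lambda_M$ means that
$$\kappa:=\frac{L-\cos\beta}{\beta}<m.$$
Fix $q\in(\kappa,m)$. Let $e_\theta=(\cos\theta,\sin\theta)$, and let $w(E,\theta)=\sup_{z,z'\in E}\langle z-z',e_\theta\rangle$ be the width of a set $E$ in this direction.

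Suppose that $\R^2\setminus\Omega$ is the union of two disjoint nonempty closed sets. One of them is compact, so their distance $2r_0$ is positive. Choose $p$ in the compact one. For $0<r\leq r_0$, the component $V_r$ of $\{d<r\}$ that contains $p$ is bounded and contains $B(p,r)$. Thus
\begin{equation}\label{W}
2\pi r\leq W(r):=\int_0^\pi w(V_r,\theta)\,d\theta<\infty.
\end{equation}
We shall prove that $W(qr)\leq\kappa W(r)$.

$1^\circ$.\quad A family of parallel chords sweeps across $p$.

Since $Mq<1$, the set $V_r\cap\{d\leq Mqr\}$ is a compact subset of $V_r$ containing $p$. Take the squares of a fine grid that meet it. The oriented boundary of their union has winding number one about $p$. It therefore contains a closed polygon $\Gamma\subset V_r\cap\{d>Mqr\}$, with sides parallel to the axes, whose winding number about $p$ is not zero.

Fix $\theta\notin\frac\pi2\Z$. Cut $\Gamma$ into two paths at a minimum point and a maximum point of $\langle\cdot,e_{\theta+\pi/2}\rangle$, and apply Lemma 2.1. We get continuous paths $x(t),y(t)\in\Gamma$, $0\leq t\leq1$, with $x(0)=y(0)$, $x(1)=y(1)$ and $y(t)-x(t)\in\R e_\theta$. The path $x$ followed by the reverse of $y$ has nonzero winding number about $p$.

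$2^\circ$.\quad The ends of one chord are joined by two short curves enclosing $p$.

Call a curve from $x(t)$ to $y(t)$ admissible if it lies in $\{d\geq qr\}$ and has length at most $L|x(t)-y(t)|$. By $(C_{M,L})$ there is one for every $t$. To it we attach the winding number about $p$ of the loop formed by $x|_{[0,t]}$, the curve, and the reverse of $y|_{[0,t]}$. Let $T_0$ be the set of $t$ for which some admissible curve has number zero, and $T_1$ the set for which some admissible curve has nonzero number.

These sets cover $[0,1]$. They are closed by the Arzel\`a--Ascoli theorem, since all the loops avoid $B(p,qr)$. Also $0\in T_0$ and $1\in T_1$. Hence some $t$ belongs to both. The two corresponding curves form a loop $\sigma\subset\{d\geq qr\}$ through $x(t)$ and $y(t)$ with nonzero winding number about $p$. With $\ell=|x(t)-y(t)|$ we have
$$\len\sigma\leq2L\ell,\qquad \ell\leq w(V_r,\theta).$$

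$3^\circ$.\quad The mean width decreases too fast.

The connected set $V_{qr}$ contains $p$ and misses $\sigma$. So $\sigma$ winds about each of its points, and $V_{qr}$ lies in the convex hull of $\sigma$. Consequently
$$w(\sigma,\varphi)\geq\max\{w(V_{qr},\varphi),\ \ell|\cos(\varphi-\theta)|\}.$$
Use the first bound when $\varphi$ is within $\beta$ of $\theta+\pi/2$ modulo $\pi$, and the second otherwise. Cauchy's inequality $\int_0^\pi w(\sigma,\varphi)\,d\varphi\leq\len\sigma$ for closed curves gives
$$\int_{-\beta}^{\beta}w\Big(V_{qr},\theta+\frac\pi2+\varphi\Big)d\varphi
\leq2(L-\cos\beta)\ell\leq2(L-\cos\beta)\,w(V_r,\theta).$$
Integration over $\theta\in(0,\pi)$ yields $W(qr)\leq\kappa W(r)$. By (\ref{W}), $2\pi q^jr_0\leq\kappa^jW(r_0)$ for all $j$. This contradicts $\kappa<q$. \done

In higher dimensions a connected complement would not suffice for existence. We prove instead that the complement contains balls at all scales.

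\head{Theorem 2.2} There are $c_k,\varepsilon_k>0$, depending only on $k$, such that the following holds. If a bounded open set $\Omega\subset\R^k$ has property $(C_{M,L})$ with $L\leq1+c_kM^{-2\lfloor\log_2k\rfloor}$, then for all $p\notin\Omega$ and $t>0$ the set $B(p,t)\setminus\Omega$ contains a ball of radius $\varepsilon_kt$.

\head{Proof} Put $\nu=\lfloor\log_2k\rfloor$, $\delta=\sqrt{L^2-1}$ and $G_r=\{d_\Omega\geq r\}$. We may assume $\delta\leq1$. Say that a set $G$ \emph{follows} a segment $E$ \emph{with error} $s$ if there is a continuous map $\gamma:E\to G$ with $|\gamma(z)-z|\leq s$ on $E$. A point counts as a segment.

$1^\circ$.\quad Convex combinations.

Let $x,y\in G_r$, and give the curve $\gamma$ from $(C_{M,L})$ constant speed on $[0,1]$. Then
\begin{align*}
|\gamma(t)-(1-t)x-ty|^2&=(1-t)|\gamma(t)-x|^2+t|\gamma(t)-y|^2-t(1-t)|x-y|^2\\
&\leq t(1-t)\delta^2|x-y|^2.
\end{align*}
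Hence
\begin{equation}\label{follow}
G_{mr}\mbox{ follows }[x,y]\mbox{ with error }\delta|x-y|/2.
\end{equation}
If $X$ is a convex combination of at most $2^j$ points of $G_r$ with mutual distances at most $D$, it follows that
\begin{equation}\label{comb}
\dist(X,G_{m^jr})\leq(2^j-1)\delta D.
\end{equation}
Indeed, split the points into two groups and use induction. By (\ref{follow}), an error $b$ for each group gives an error at most $b+\delta(D+2b)/2\leq2b+\delta D$ for the whole.

$2^\circ$.\quad A long simplex, and the choice of $c_k$.

Take a regular simplex with center $0$, inradius $1$ and circumradius $k$. Since $k+1\leq2^{\nu+1}$, its vertices split into two nonempty groups $I_\pm$ of at most $2^\nu$ elements each. Let $e$ be the unit vector along the sum of the vertices in $I_+$. The function $\langle\cdot,e\rangle$ is a positive constant on $I_+$ and a negative constant on $I_-$. Stretching along $e$, we obtain a simplex $\Delta\supset\overline{B(0,1)}$ whose two groups of vertices lie in $\overline{B(\pm b_\pm e,k)}$, with $b_\pm\geq4k(k+1)$. Fix $K=K(k)\geq4k(k+1)$ with $\Delta\subset B(0,K)$. Put $\eta=m^\nu/(K+1)$, and choose $c_k$ so small that the hypothesis on $L$ implies
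\begin{equation}\label{delta}
4K\delta\leq\eta.
\end{equation}
Fix $p\notin\Omega$. Let $S(r,s)$ be the statement that $G_r$ follows, with error $s$, every segment of length at most $2ks$ with midpoint in $B(p,(K+1)s)$.

$3^\circ$.\quad $S(r,s)$ implies $S(m^\nu r,\eta s)$.

Let $E$ be a segment of length at most $2k\eta s$ with midpoint in $B(p,(K+1)\eta s)\subset B(p,s)$. After a similarity, $s=1$ and $E=\{te:|t|\leq l\}$ with $l\leq k\eta$. Then $\Delta\subset B(p,K+1)$.

Divide each group of vertices of $\Delta$ into at most $2^{\nu-1}$ pairs or singletons. They span segments $E_j$ of length at most $2k$, so there are continuous maps $\gamma_j:E_j\to G_r$ that move points by at most $1$. Each $z\in\Delta$ is a convex combination $\sum\lambda_jz_j$ with $z_j\in E_j$. The weights are unique, and $z_j$ is unique when $\lambda_j>0$. Thus $\Phi(z)=\sum\lambda_j\gamma_j(z_j)$ is well defined and continuous, and $|\Phi(z)-z|\leq1$. Brouwer's theorem, applied to $z\mapsto z-\Phi(z)$ on $\overline{B(0,1)}$, shows that $\Phi$ has a zero.

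Therefore $0\in[X_-,X_+]$, where $X_\pm$ is a convex combination of at most $2^{\nu-1}$ points of $G_r\cap\overline{B(\pm b_\pm e,k+1)}$. Both groups occur, because neither ball contains $0$. We have $k\leq|X_\pm|\leq K+1$, and $e'=X_+/|X_+|$ satisfies
$$|e'-e|\leq\frac{2(k+1)}{b_+}\leq\frac1{2k}.$$
By (\ref{comb}) there are $x_\pm\in G_{m^{\nu-1}r}$ with $|x_\pm-X_\pm|\leq k(k+1)\delta\leq K\delta/4$. In particular $|x_+-x_-|\leq3K$. By (\ref{follow}) and (\ref{delta}), $G_{m^\nu r}$ follows $[X_-,X_+]$ with error $2K\delta\leq\eta/2$. Finally, $te\mapsto te'$ maps $E$ into $[X_-,X_+]$ and moves points by at most $\eta/2$. So $G_{m^\nu r}$ follows $E$ with error $\eta$.

$4^\circ$.\quad Conclusion.

If $S(r,s)$ held for some $r,s>0$, then $3^\circ$ would give
$$m^{\nu j}r\leq\dist(p,G_{m^{\nu j}r})\leq\eta^js\qquad\mbox{for all }j.$$
This is impossible, since $\eta<m^\nu$.

Now suppose that $B(p,(K+k+2)s)\setminus\Omega$ contains no ball of radius $s/2$. Then every point of $\overline{B(p,(K+k+1)s)}$ is at distance less than $s/2$ from $\Omega$. By compactness the same is true with some $G_r$, $r>0$, in place of $\Omega$. By (\ref{follow}), $G_{mr}$ follows each segment of length at most $2ks$ in this ball with error $s/2+\delta(2k+1)s/2\leq s$. So $S(mr,s)$ holds, a contradiction. We may thus take $\varepsilon_k=1/(2(K+k+2))$. \done

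\section{Existence of optimal shapes}

Case (a) of the next lemma is due to \v{S}ver\'ak \cite{Sv} and case (b) to Bucur and Zol\'esio \cite{BZ}. For the formulation by Mosco convergence see \cite[Chapter 3]{HP}.

\head{Lemma 3.1} Let $\Omega=\mbox{Hlim}\,\Omega_n$. Assume that either

(a) $k=2$ and each $\R^2\setminus\Omega_n$ is connected, or

(b) there is $c>0$ such that, for all $n$, $p\in\partial\Omega_n$ and $0<t<1$,
$$\operatorname{cap}\big(B(p,t)\setminus\Omega_n,B(p,2t)\big)\geq c\operatorname{cap}\big(B(p,t),B(p,2t)\big).$$
Then $H_0^1(\Omega_n)$ converges to $H_0^1(\Omega)$ in the sense of Mosco. In particular, weak $H^1$ limits of functions $v_n\in H_0^1(\Omega_n)$ belong to $H_0^1(\Omega)$.

\head{Theorem 3.1} Suppose that $\mathscr C_{M,L,R}$ is not empty, and that either (i) $k=2$ and $L<\Lambda_M$, or (ii) $L\leq1+c_kM^{-2\lfloor\log_2k\rfloor}$. Then $(P)$ has a solution in $\mathscr C_{M,L,R}$ for all $f$ and $g$.

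\head{Proof} Let $\{\Omega_n\}$ be a minimizing sequence. By Lemma 2.2 we may assume that it converges to some $\Omega\in\mathscr C_{M,L,R}$. The states $u_{\Omega_n}$ are bounded in $H_0^1(B^*)$ by ellipticity, so we may also assume that they converge to some $u$, weakly in $H_0^1(B^*)$ and strongly in $L^2(B^*)$.

Under (i), Theorem 2.1 gives (a). Under (ii), Theorem 2.2 gives (b), by monotonicity and scaling of capacity. Hence $u\in H_0^1(\Omega)$. Any $\phi\in C_0^\infty(\Omega)$ is supported in $\Omega_n$ for large $n$, so (\ref{state}) passes to the limit and $u=u_\Omega$. Thus $J(\Omega)=\lim J(\Omega_n)$. \done

\section{Nonexistence of optimal shapes}

We first show that, for $M\geq10$, the bound of Lemma 2.3 remains true when the single obstacle is replaced by a separated set of obstacles.

\head{Lemma 4.1} Let $M\geq10$, and let the points of $Z\subset\R^2$ have mutual distances at least $\sqrt2\,r$. Let $x,y$ be at distance at least $r$ from $Z$, and put $\ell=|x-y|$. Then there is a curve from $x$ to $y$ that stays at distance at least $mr$ from $Z$, lies within $3mr$ of $[x,y]$, and has length at most
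$$\min\Big\{\Lambda_M\ell,\ \Big(1+\frac{m^2}3\Big)\ell+\frac{m^2r}2\Big\}.$$

\head{Proof} Take $r=1$, $x=(0,0)$, $y=(\ell,0)$ and $\mu=1.03m\leq0.103$. Let $(t_i,z_i)$, $1\leq i\leq n$, be the points of $Z$ in $[0,\ell]\times(-3\mu,3\mu)$, listed from left to right. Note that
$$\sqrt{1-9\mu^2}>0.95,\qquad\sqrt{2-36\mu^2}>1.27.$$
Any other point of $Z$ has second coordinate of modulus at least $3\mu$, or first coordinate at distance at least $0.95$ from $[0,\ell]$. So it is at distance at least $m$ from $Q=[0,\ell]\times[-2\mu,2\mu]$. All our curves will lie in $Q$.

If $n=0$, use the segment. Otherwise put $t_0=0$, $t_{n+1}=\ell$ and $l_i=t_{i+1}-t_i$. Then $l_0,l_n\geq0.95$, the other gaps are at least $1.27$, and
\begin{equation}\label{ell}
\ell\geq1.9+1.27(n-1).
\end{equation}
Choose $\tau$ uniformly at random in $(-\mu,\mu)$. For $1\leq i\leq n$ let $\xi_i$ be the unique element of
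$$(z_i+\mu+2\mu\Z)\cap[\tau-\mu,\tau+\mu),$$
and put $\xi_0=\xi_{n+1}=0$. For $1\leq i\leq n$ the variable $\xi_i-\tau$ is uniform on $[-\mu,\mu)$, so every $\xi_i$ has mean zero. Each difference $\xi_{i+1}-\xi_i$ lies in a fixed coset of $2\mu\Z$ and has modulus less than $2\mu$. It therefore takes at most two values, which are $2\mu$ apart. As its mean is zero,
\begin{equation}\label{var}
\mathbb E(\xi_{i+1}-\xi_i)^2\leq\mu^2\qquad(0\leq i\leq n).
\end{equation}

The polygon with vertices $(t_i,\xi_i)$ lies in $Q$, and its slopes have modulus at most $2\mu/0.95<0.22$. Since $|\xi_i-z_i|\geq\mu$, its distance from $(t_i,z_i)$ is at least $\mu/\sqrt{1+0.22^2}>m$. Its length exceeds $\ell$ by at most $\sum(\xi_{i+1}-\xi_i)^2/(2l_i)$. By (\ref{var}) and (\ref{ell}), for some $\tau$ this excess is at most
$$\frac{\mu^2}2\Big(\frac2{0.95}+\frac{n-1}{1.27}\Big)
\leq m^2\big(1.12+0.42(n-1)\big)\leq\frac{m^2\ell}3+\frac{m^2}2.$$
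This is the second bound. If $n\geq2$, then $\ell>3$, so the excess is at most $m^2\ell/2$, and the first bound follows from (\ref{lam}). If $n=1$, take the shorter of this polygon and the curve of Lemma 2.3. \done

The example at the threshold is a thin bow tie with a lattice removed from its right half. For $M\geq10$, $\alpha=m^2/30$ and $0<h<1/10$, put
\begin{align*}
U_h&=\{z\in\R^2:\ |z_1|<1,\ |z_2|<3h+\alpha|z_1|\},\\
Z_h&=\{h(i+\tfrac12,j+\tfrac12):\ i,j\in\Z,\ i\geq-1\},\qquad D_h=U_h\setminus Z_h.
\end{align*}

\head{Lemma 4.2} The set $D_h$ has property $(C_{M,\Lambda_M})$.

\head{Proof} Let $\psi(z)=3h+\alpha|z_1|-|z_2|$. For $z\in U_h$,
\begin{equation}\label{psi}
\min\Big\{\frac{\psi(z)}{\sqrt{1+\alpha^2}},1-|z_1|\Big\}\leq d_{U_h}(z)\leq\min\{\psi(z),1-|z_1|\}.
\end{equation}
Take $x,y\in D_h$, and put $r=\min\{d_{D_h}(x),d_{D_h}(y)\}$ and $\ell=|x-y|$. There are three cases.

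$1^\circ$.\quad $r>h/\sqrt2$.

Every point with $z_1\geq-h/2$ is within $h/\sqrt2$ of $Z_h$. Hence $x_1<-h/2$, and $(x_1+h/2)^2\geq r^2-h^2/4\geq r^2/2$. The same holds for $y$. So the discs of radius $r/\sqrt2$ about $x$ and $y$ lie in the convex set $U_h\cap\{z_1<-h/2\}\subset D_h$, and the segment $[x,y]$ satisfies (\ref{clear}).

$2^\circ$.\quad $r\leq h/\sqrt2$, and $\psi\geq r/2$ on $[x,y]$.

By (\ref{psi}), $d_{U_h}\geq0.4r$ on $[x,y]$. Lemma 4.1 applies to $Z_h$. On the curve it provides, $d_{U_h}\geq0.4r-3mr\geq mr$, so this curve is as required.

$3^\circ$.\quad $r\leq h/\sqrt2$, and $\psi<r/2$ somewhere on $[x,y]$.

The function $\psi$ is concave on each half plane $\{\pm z_1\geq0\}$, and $\psi(x),\psi(y)\geq r$. So $[x,y]$ crosses the vertical axis at a point $v$ with $\psi(v)<r/2$. By symmetry we may assume that $x_1<0<y_1$ and $v_2>3h-r/2$. Put $H=3h-r$. From $x_2\leq H+\alpha|x_1|$ and $y_2\leq H+\alpha y_1$ we get
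$$\frac r2<v_2-H\leq\frac{2\alpha|x_1|y_1}{|x_1|+y_1}\leq\frac{\alpha\ell}2.$$
In particular $r<\alpha\ell$.

Let $v'=(0,H)$ if $r\leq h/2$, and $v'=(0,2h)$ otherwise. In both cases $\dist(v',Z_h)\geq r$, $\psi(v')\geq r$ and $|v-v'|\leq\alpha\ell/2+r\leq3\alpha\ell/2$. The segments $[x,v']$ and $[v',y]$ thus have total length at most $(1+3\alpha)\ell$, and $\psi\geq r$ on them by concavity. Apply Lemma 4.1 to each. As in $2^\circ$, the resulting curve satisfies (\ref{clear}). Its length is at most
$$\Big(1+\frac{m^2}3\Big)(1+3\alpha)\ell+r\leq\Big(1+\frac{m^2}3+5\alpha\Big)\ell=\Big(1+\frac{m^2}2\Big)\ell\leq\Lambda_M\ell.$$
\done

For $M$ close to $1$ we use a comb. For $h=1/n$, $n\geq4$, put
$$T_h=[0,h]\cup\{ih^2:i=1,2,\dots\},\qquad D'_h=(-1,1)^2\setminus(T_h\times h\Z).$$

\head{Lemma 4.3} Any two points of $D'_h$ are joined by a polygon that satisfies (\ref{clear}) with $M=1+h$.

\head{Proof} On the square, the function $d=d_{D'_h}$ is given by
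$$d(z)=\min\Big\{1-|z_1|,\ 1-|z_2|,\ \sqrt{\dist(z_1,T_h)^2+\dist(z_2,h\Z)^2}\Big\}.$$
It suffices to join each $x\in D'_h$ to $o=(-1/2,0)$ by a polygon on which $d\geq d(x)/(1+h)$.

Let $x_1\leq0$. Move horizontally to the line $z_1=-1/2$, and then vertically to $o$. During each move, each of the three terms is nondecreasing or at least $1/2$. So $d\geq\min\{d(x),1/2\}$ on the path. This is enough, because $d(x)\leq\min\{1-|x_1|,|x_1|+h/2\}\leq(1+h)/2$.

Let $x_1>0$. Move vertically to a nearest line $z_2\in h(\Z+\frac12)$, then horizontally to $z_1=0$, and continue as before. During the first move the first term is constant, the third is nondecreasing, and the second is concave with final value at least $h/2$. During the second move the first term increases and the others are at least $h/2$. So $d\geq\min\{d(x),h/2\}$ on the whole path. This is enough, because $d(x)\leq\frac h2\sqrt{1+h^2}\leq\frac h2(1+h)$. \done

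\head{Theorem 4.1} Let $B^*$ contain an open cube of side $2a$, and let $f=1$.

(i) If $M\geq10$ and $R\leq a/(120M^2)$, there is $g\in H_0^1(B^*)$ such that $(P)$ has no solution in $\mathscr C_{M,L,R}$ for any $L\geq\Lambda_M$.

(ii) If $M>1$ and $R\leq a/2$, there is $g\in H_0^1(B^*)$ such that $(P)$ has no solution in $\mathscr C_{M,R}$.

\head{Proof} A similarity preserves $(C_M)$ and $(C_{M,L})$, and replaces $A$ by a matrix of the same kind. So we may assume that $a=1$ and $(-1,1)^k\subset B^*$. With $h=1/n$ and $Q=(-1,1)^{k-2}$, put $\Omega_n=D_h\times Q$ in case (i), and $\Omega_n=D'_h\times Q$ in case (ii). The factor $Q$ is omitted when $k=2$.

$1^\circ$.\quad The sets $\Omega_n$ are admissible for large $n$.

We have $d_{D\times Q}=\min\{d_D,d_Q\}$, and $d_Q$ is concave on $Q$. Traverse the curve of Lemma 4.2 or 4.3 with constant speed, and move linearly in $Q$. This preserves (\ref{clear}), and in case (i) it preserves the length bound. The set $\Omega_n$ contains the ball about $(-1/2,0,\dots,0)$ of radius $\alpha/4=1/(120M^2)$ in case (i), and of radius $1/2$ in case (ii).

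$2^\circ$.\quad The choice of $g$.

A subsequence of $u_n=u_{\Omega_n}$ converges weakly in $H_0^1(B^*)$ and strongly in $L^2(B^*)$. Let $g$ be its limit. Then the infimum in $(P)$ is zero.

Let $B_\pm$ be small fixed balls about $(\pm1/2,0,\dots,0)$. For large $n$, the set $B_\pm\setminus\Omega_n$ lies in finitely many affine subspaces of codimension two, so it has zero capacity. Hence $C_0^\infty(B_\pm)\subset H_0^1(\Omega_n)$. Passing to the limit in (\ref{state}) gives $-\operatorname{div}(A\nabla g)=1$ in $B_\pm$. In particular $g$ vanishes identically on neither ball.

$3^\circ$.\quad The trace of $g$ on $\Pi=\{x_1=0\}$ is zero.

The traces of $u_n$ converge weakly in $L^2(\Pi)$ to that of $g$. In case (i) they vanish for $|x_2|>3h$, and the claim follows.

In case (ii), let $v\in C_0^\infty(\Omega_n)$. On each box $S=(0,h)\times(jh,(j+1)h)\times Q$, the function $v$ vanishes on the face $x_2=jh$, so $\int_Sv^2\leq h^2\int_S|\partial_2v|^2$. Therefore
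$$\int_{\Pi\cap\overline S}v^2\leq\frac2h\int_Sv^2+2h\int_S|\partial_1v|^2\leq2h\int_S|\nabla v|^2.$$
Summing over $j$ and using density, we get $\int_\Pi u_n^2\leq2h\int|\nabla u_n|^2\to0$.

$4^\circ$.\quad The infimum is not attained.

Suppose that $J(\Omega)=0$ for an admissible $\Omega$, so that $u_\Omega=g$. By $2^\circ$, $\Omega$ meets both $B_+$ and $B_-$. Property $(C_M)$ makes $\Omega$ connected, so it meets $\Pi$. By interior regularity and the strong maximum principle, $u_\Omega$ is continuous and positive in $\Omega$. Its trace on $\Pi$ is then not zero, contrary to $3^\circ$. \done

\head{Remark 4.1} In both examples every Hausdorff limit of $\{\Omega_n\}$ lies in $\{x_1<0\}$, while $B_+\subset\overline{\Omega_n}$ for all large $n$. The proof of \cite[Theorem 3.1]{Y} asserts that a compact set outside the closure of the limit is eventually outside $\overline{\Omega_n}$. The examples show that this step fails.

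\begin{thebibliography}{99}

\bibitem{BSZ} S. Baader, L. Studer, R. Z\"ust, Distortion of spheres and surfaces in space, arXiv:1904.07824.

\bibitem{BB} D. Bucur, G. Buttazzo, Variational Methods in Shape Optimization Problems, Birkh\"auser, 2005.

\bibitem{BZ} D. Bucur, J.-P. Zol\'esio, $N$-dimensional shape optimization under capacitary constraint, J. Differential Equations 123 (1995), 504--522.

\bibitem{BMV} G. Buttazzo, F. P. Maiale, B. Velichkov, Shape optimization problems in control form, arXiv:2105.03711.

\bibitem{Ch} D. Chenais, On the existence of a solution in a domain identification problem, J. Math. Anal. Appl. 52 (1975), 189--219.

\bibitem{CM} D. Cioranescu, F. Murat, A strange term coming from nowhere, in: Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997, 45--93.

\bibitem{Gr} M. Gromov, Metric Structures for Riemannian and Non-Riemannian Spaces (Appendix A by P. Pansu), Birkh\"auser, 1999.

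\bibitem{GY} B.-Z. Guo, D.-H. Yang, Some compact classes of open sets under Hausdorff distance and application to shape optimization, SIAM J. Control Optim. 50 (2012), 222--242.

\bibitem{HP} A. Henrot, M. Pierre, Shape Variation and Optimization, European Mathematical Society, 2018.

\bibitem{HRT} M. Hinz, A. Rozanova-Pierrat, A. Teplyaev, Boundary value problems on non-Lipschitz uniform domains: stability, compactness and the existence of optimal shapes, arXiv:2111.01280.

\bibitem{Ho} T. Homma, A theorem on continuous functions, K\=odai Math. Sem. Rep. 4 (1952), 13--16.

\bibitem{LS} G. P. Leonardi, G. Saracco, The isoperimetric problem in $2$d domains without necks, arXiv:2108.10762.

\bibitem{Sv} V. \v{S}ver\'ak, On optimal shape design, J. Math. Pures Appl. 72 (1993), 537--551.

\bibitem{Wh} J. V. Whittaker, A mountain-climbing problem, Canad. J. Math. 18 (1966), 873--882.

\bibitem{Y} D. Yang, A new compact class of open sets under Hausdorff distance and shape optimization, arXiv:1004.2874.

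\end{thebibliography}

\end{document}
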